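\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\I}{\mathds 1}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Nor}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm d}
\newcommand{\wto}{\stackrel{d}{\longrightarrow}}
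\newcommand{\djb}{{\mathrm{db}}}
\newcommand{\slb}{{\mathrm{sb}}}
\newcommand{\mb}{{\mathrm{mb}}}
\newcommand{\pbh}{\hat{\bar p}}
\allowdisplaybreaks

\begin{document}

\title[Blocks estimators for the cluster size distribution]
{Estimating the limiting cluster size distribution: a short proof of
asymptotic normality for disjoint and sliding blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting cluster size distribution describes how the extremes of a
stationary time series group in time. A short proof is given for the theorem
of B\"ucher and Jennessen that their disjoint and sliding blocks estimators of
this distribution are asymptotically normal. The underlying statistics are
differences of Mann--Whitney statistics, and these can be linearized by one
variance bound and the Cauchy--Schwarz inequality. The argument covers both
block schemes at once and uses neither coupling nor functional limit theorems.
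It also removes the beta-mixing assumption and weakens the remaining
conditions.
\end{abstract}

\maketitle

\section{Introduction}

Large values of a stationary time series tend to arrive in groups. Under weak
dependence, the exceedances of a high threshold are approximated by a compound
Poisson process \citep{HHL88}. Its rate is governed by the extremal index
$\theta$, and its marks follow the limiting cluster size distribution $\pi$.

Estimators of $\pi$ go back to \cite{Hsi91} and \cite{Rob09}, among others.
\cite{BJ}, abbreviated BJ below, proposed to count the observations in one
block that exceed the maximum of another block, and to recover $\pi$ from the
frequencies of these counts. Their main result is the asymptotic normality of
these frequencies, for disjoint and for sliding blocks (Theorems~4.1 and~4.2;
we use the numbering of the arXiv version of November 2020). The difficult step
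is to show that an empirical process integrated against a centered empirical
measure is negligible. On compact sets, BJ use a functional limit theorem of
\cite{Rob09} and a sliding blocks analogue, which they derive from Berbee's
coupling and bracketing entropy under an additional beta-mixing assumption. The
tail of the integral is controlled by repeated use of Bradley's coupling.
Central limit theorems and covariances are then obtained for each block scheme
separately. We know of no other proof.

The proof in this paper starts from a classical equivalence: a block contains
at least $j$ exceedances if and only if its $j$th largest value is an
exceedance. Each frequency is therefore a difference of two Mann--Whitney
statistics, to which the decomposition of \cite{Hoe48} applies. To bound the
degenerate part, cut the line at $L$ quantiles. If there are $k$ disjoint
blocks, the Cauchy--Schwarz inequality gives a bound of order $\sqrt L/k+1/L$,
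which is $o(k^{-1/2})$ for $L\approx k^{2/3}$. This replaces the functional
limit theorems, the entropy bound and both couplings. What remains is an
average of bounded variables. Its covariances can be read off from the assumed
point process limit on a window of twice the block length.

Several related results should be mentioned. \cite{BS23} use Hoeffding's
decomposition for U-statistics of disjoint and sliding block maxima, under
beta-mixing and, in a supplement, under strong mixing. Their kernels do not
involve the lower order statistics of a block. \cite{DW10} treat U-statistics
of a fixed strongly mixing sequence under a continuity condition on the kernel.
\citet[Proposition~4.1]{DS16} bound the degenerate part of the Mann--Whitney
statistic by second moments, using the independence of their two samples. Our
two samples come from the same blocks, and Lemma~\ref{lem:mw} allows any
dependence between them. Approximation by step functions is familiar from the
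differentiation of the Wilcoxon functional \citep[Section~3.9]{VW96}; here the
number of steps grows with $k$, which is why no tightness is needed. The
treatment of the linear part is Bernstein's blocking method, used for sliding
blocks by \cite{BB18}, \cite{BS18} and BJ, and we claim no novelty for it.

Section~\ref{sec:math} recalls the limiting objects and the estimators. The
assumptions are listed in Section~\ref{sec:cond}, and the results are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The inequality
for Mann--Whitney statistics is the subject of Section~\ref{sec:mw}. Two
auxiliary lemmas on block functionals are proved in Appendix~\ref{sec:aux}.

\section{Mathematical preliminaries and definition of estimators}
\label{sec:math}

The setting and the estimators are those of BJ. Let $(X_t)_{t\in\Z}$ be
strictly stationary with continuous marginal c.d.f.\ $F$. Put $U_t=F(X_t)$ and
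$u_n(\tau)=F^{\leftarrow}(1-\tau/n)$, and define the exceedance process on
$E=(0,1]$ by
\[
N_n^{(\tau)}(B)=\sum_{t=1}^n\I\big(t/n\in B,\ X_t>u_n(\tau)\big).
\]
For $\tau_1\ge\tau_2>0$, the limit of $(N_n^{(\tau_1)},N_n^{(\tau_2)})$ will be
a compound Poisson process $\bm N^{(\tau_1,\tau_2)}$ on $E$ with rate
$\theta\tau_1$ and with bivariate marks, whose law $\pi_2^{(\tau_2/\tau_1)}$
lives on $\{(i,j): i\ge j\ge0,\ i\ge1\}$; see \cite{Per94} and
\citet[p.~278]{Rob09}. Its components are compound Poisson with rates
$\theta\tau_1,\theta\tau_2$ and mark distribution $\pi$. The total mass of the
component at level $\tau$ has law
\[
p^{(\tau)}(j)=\sum_{l=0}^j e^{-\theta\tau}\frac{(\theta\tau)^l}{l!}\,
\pi^{*l}(j),\qquad j\in\N_{\ge0}.
\]
Let $p_2^{(\tau_1,\tau_2)}$ be the law of $\bm N^{(\tau_1,\tau_2)}(E)$, with
$p_2^{(0,0)}$ the point mass at the origin. Under $\bm N^{(\tau_1,\tau_2)}$,
disjoint intervals carry independent masses, and the mass of an interval of
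length $a$ has law $p_2^{(a\tau_1,a\tau_2)}$.

Let $H(\tau)=1-e^{-\theta\tau}$ for $\tau\ge0$, and
$\bar p(j)=\int_0^\infty p^{(\tau)}(j)\di H(\tau)$. If $g$ is the generating
function of $\pi$, then that of $\bar p$ is $1/(2-g)$. Comparing coefficients
gives
\begin{equation}\label{eq:rec}
\pi(j)=4\bar p(j)-2\sum_{l=1}^{j-1}\pi(j-l)\bar p(l),\qquad j\ge1.
\end{equation}

Given $X_1,\dots,X_n$ and a block length $b=b_n$, write
$k=k_n=\lfloor n/b\rfloor$, $J_i=\{i,\dots,i+b-1\}$ and
$M_i=\max_{s\in J_i}X_s$. The pairs of blocks compared in the disjoint and in
the sliding scheme are indexed by
\begin{align*}
D^\djb&=\big\{(i,i')\in\{1,b+1,\dots,(k-1)b+1\}^2: i\ne i'\big\},\\
D^\slb&=\big\{(i,i')\in\{1,\dots,n-b+1\}^2: |i-i'|\ge b\big\}.
\end{align*}
For $\mb\in\{\djb,\slb\}$ and $j\ge1$, the estimator of $\bar p(j)$ is
\[
\pbh_n^{\,\mb}(j)=\frac1{|D^\mb|}\sum_{(i,i')\in D^\mb}
\I\Big\{\sum_{s\in J_{i'}}\I(X_s>M_i)=j\Big\}.
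\]
The estimator $\hat\pi_n^\mb$ solves \eqref{eq:rec} with $\pbh_n^{\,\mb}$ in
place of $\bar p$.

\section{Regularity conditions}\label{sec:cond}

Mixing is required only in the upper tail. For $\eps\in(0,1)$, let
$U_s^\eps=U_s\I(U_s>1-\eps)$ and
\[
\alpha_\eps(\ell)=\sup|\Prob(A\cap B)-\Prob(A)\Prob(B)|,
\]
the supremum being over $t\ge1$, $A\in\sigma(U_s^\eps:1\le s\le t)$ and
$B\in\sigma(U_s^\eps:s\ge t+\ell)$.

\begin{cond}\label{cond}~
\begin{enumerate}
\item[(i)] The series has extremal index $\theta\in(0,1]$, and
$(N_n^{(\tau_1)},N_n^{(\tau_2)})$ converges weakly to
$\bm N^{(\tau_1,\tau_2)}$ for all $\tau_1\ge\tau_2>0$.
\item[(ii)] For some $\eps\in(0,1)$, $\eta>1$ and $C>0$, we have
$\alpha_\eps(\ell)\le C\ell^{-\eta}$ for all $\ell\ge1$. Moreover,
$b\to\infty$, $k\to\infty$ and $k=o(b^\eta)$.
\item[(iii)] (Bias.) Let $\varphi_{n,j}(z)=\Prob(N_b^{(z)}(E)=j)$ and
$Z_{1:b}=b\{1-F(M_1)\}$. For every $j\ge1$,
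\[
\Exp[\varphi_{n,j}(Z_{1:b})]=\bar p(j)+o(k^{-1/2}).
\]
\end{enumerate}
\end{cond}

These assumptions are contained in Condition~3.1 of BJ. That condition further
requires $\eta>2$, a sequence $\ell_n=o(b)$ with $k\alpha_\eps(\ell_n)\to0$,
and a lower bound on all maxima over half blocks. For sliding blocks, BJ also
assume $\sqrt k\,\beta_{\eps'}(b)\to0$ for the analogous beta-mixing
coefficient and some $\eps'>0$. None of this is needed below.

The limit in (i) has no fixed atoms, and
$\Exp[N_n^{(\tau)}((0,\delta])]\le\tau\delta$. Hence (i) gives joint
convergence of the masses of finitely many subintervals of $E$. The only fact
about mixing that we use is the inequality of \cite{Ibr62}: if real variables
$V,V'$ are measurable with respect to the two sigma-fields in the definition of
$\alpha_\eps(\ell)$, then
\begin{equation}\label{eq:ibr}
|\Exp[VV']-\Exp[V]\Exp[V']|\le4\|V\|_\infty\|V'\|_\infty\,\alpha_\eps(\ell).
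\end{equation}
Splitting into real and imaginary parts extends this to complex variables, with
$16$ in place of $4$.

\section{Main results}\label{sec:main}

Both limiting covariance matrices can be expressed through one function of
$\xi\in[0,1]$, the relative shift between two blocks. As in BJ, consider three
random pairs. The first has mass function
\begin{multline}\label{eq:law1}
\Prob\big(X_{1,\xi}^{(\tau)}=j,\,Y_{1,\xi}^{(\tau')}=j'\big)\\
=\sum_{l=0}^j\sum_{r=j-l}^{j'}p^{(\xi\tau)}(l)\,p^{(\xi\tau')}(j'-r)\,
p_2^{((1-\xi)\tau',(1-\xi)\tau)}(r,j-l)
\end{multline}
if $0<\tau\le\tau'$. If $\tau>\tau'$, then $(\tau,j)$ and $(\tau',j')$ are
interchanged on the right. The other two pairs satisfy, for $x,y>0$,
\begin{equation}\label{eq:law2}
\Prob(X_{2,\xi}>x,\,Y_{2,\xi}>y)
=\exp\big(-\theta\{\xi(x\wedge y)+(x\vee y)\}\big)
\end{equation}
and
\begin{multline}\label{eq:law3}
\Prob\big(X_{3,\xi}^{(\tau)}=j,\,Y_{3,\xi}>x\big)\\
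=\begin{cases}
e^{-\theta\xi x}\sum_{l=0}^jp^{(\xi\tau)}(l)\,
p_2^{((1-\xi)\tau,(1-\xi)x)}(j-l,0),&x\le\tau,\\[2pt]
e^{-\theta x}p^{(\xi\tau)}(j),&x>\tau.
\end{cases}
\end{multline}
With all integrals over $(0,\infty)$, define
\begin{align}
c_{j,j'}(\xi)
&=\iint\Cov\big(\I(X_{1,\xi}^{(\tau)}=j),\I(Y_{1,\xi}^{(\tau')}=j')\big)
\di H(\tau)\di H(\tau')\nonumber\\
&\quad+\int\Cov\big(\I(X_{3,\xi}^{(\tau)}=j),p^{(Y_{3,\xi})}(j')\big)
\di H(\tau)\nonumber\\
&\quad+\int\Cov\big(\I(X_{3,\xi}^{(\tau)}=j'),p^{(Y_{3,\xi})}(j)\big)
\di H(\tau)\nonumber\\
&\quad+\Cov\big(p^{(X_{2,\xi})}(j),p^{(Y_{2,\xi})}(j')\big).\label{eq:c}
\end{align}
At $\xi=1$ each pair has independent components, so $c_{j,j'}(1)=0$.

\begin{thm}\label{thm:main}
Under Condition~\ref{cond}, for $\mb\in\{\djb,\slb\}$ and every $m\ge1$,
\[
\sqrt k\,\big(\pbh_n^{\,\mb}(j)-\bar p(j)\big)_{j=1}^m
\wto(s_1^\mb,\dots,s_m^\mb)\sim\Nor_m(0,\Sigma_m^\mb),
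\]
where
\[
\Sigma_m^\djb=\big(c_{j,j'}(0)\big)_{j,j'=1}^m,\qquad
\Sigma_m^\slb=\Big(2\int_0^1c_{j,j'}(\xi)\di\xi\Big)_{j,j'=1}^m.
\]
\end{thm}

The expression for $\Sigma_m^\slb$ is formula (4.3) of BJ. At $\xi=0$, the
right-hand side of \eqref{eq:law1} is $p_2^{(\tau',\tau)}(j',j)$, the variables
$X_{2,0}$ and $Y_{2,0}$ coincide, and \eqref{eq:law3} equals
$p_2^{(\tau,x)}(j,0)$ for $x\le\tau$ and $e^{-\theta x}\I(j=0)$ for $x>\tau$.
Thus $c_{j,j'}(0)$ is their formula (4.2), expanded into four terms, and
Theorem~\ref{thm:main} contains their Theorems~4.1 and~4.2. The next two
statements are their Corollary~4.3 and Theorem~4.4, under the present
conditions. Their side result on process convergence (Theorem~7.1) is neither
used nor reproved.

\begin{cor}\label{cor:pi}
Under Condition~\ref{cond}, for $\mb\in\{\djb,\slb\}$ and every $m\ge1$,
\[
\sqrt k\,\big(\hat\pi_n^\mb(j)-\pi(j)\big)_{j=1}^m
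\wto(v_1^\mb,\dots,v_m^\mb)\sim\Nor_m(0,\Gamma_m^\mb),
\]
where
\begin{equation}\label{eq:v}
v_j^\mb=4s_j^\mb-2\sum_{l=1}^{j-1}\pi(j-l)s_l^\mb
-2\sum_{l=1}^{j-1}\bar p(j-l)v_l^\mb.
\end{equation}
If $A_m$ is the matrix of the linear map $s\mapsto v$ defined by \eqref{eq:v},
then $\Gamma_m^\mb=A_m\Sigma_m^\mb A_m^\top$.
\end{cor}

\begin{thm}\label{thm:order}
Under Condition~\ref{cond}, the matrices $\Sigma_m^\djb-\Sigma_m^\slb$ and
$\Gamma_m^\djb-\Gamma_m^\slb$ are positive semidefinite for every $m\ge1$.
\end{thm}

\begin{ex}
For independent observations, Lemma~\ref{lem:cov} shows that $c_{1,1}(0)$ is
the variance of $e^{-T_1}-e^{-T_2}+T_1e^{-T_1}$, where $T_1<T_2$ are the first
two points of a standard Poisson process. This variable has the law of
$V(1-V'-\log V)$ for independent uniform $V,V'$. Its first two moments are
$1/2$ and $8/27$, so $c_{1,1}(0)=5/108$, in agreement with Example~4.5 of BJ.
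\end{ex}

\section{Proofs of the main results}\label{sec:proofs}

Let $\Ic^\djb=\{1,b+1,\dots,(k-1)b+1\}$ and $\Ic^\slb=\{1,\dots,kb\}$. The last
sliding blocks may extend beyond time $n$; they occur only in the proof. A
\emph{block functional} is an array
$W_i=f_n(U_i^\eps,\dots,U_{i+b-1}^\eps)$, $i\in\Z$, with $f_n$ measurable and
$\sup_n\|f_n\|_\infty<\infty$. Its normalized average is
\[
\G_n^\mb W=\frac{\sqrt k}{|\Ic^\mb|}\sum_{i\in\Ic^\mb}(W_i-\Exp[W_i]).
\]
The index $\mb$ is dropped when an argument applies to both schemes, and
dependence on $n$ is mostly suppressed.

Let $T_{i,1}\le\dots\le T_{i,b}$ be the ordered values of $b(1-U_s^\eps)$,
$s\in J_i$, and let $N_i(\tau)$ count those that are strictly less than $\tau$.
With or without ties, for $1\le j<b$,
\begin{equation}\label{eq:dual}
\I(N_i(\tau)=j)=\I(T_{i,j}<\tau)-\I(T_{i,j+1}<\tau).
\end{equation}
For $0<\tau\le\eps b$, we have
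$N_i(\tau)=\sum_{s\in J_i}\I(X_s>u_b(\tau))$ almost surely. Consequently,
$\psi_{n,j}(\tau):=\Prob(N_1(\tau)=j)$ equals $\varphi_{n,j}(\tau)$ on that
range.

Let $P_j$ be the law of $T_{1,j}$, let $\hat P_j$ be the empirical law of
$(T_{i,j})_{i\in\Ic}$, and put $\mu_j=\hat P_j-P_j$. The Mann--Whitney form of
two finite signed measures on $\R$ is
\[
\langle\mu,\nu\rangle=(\mu\otimes\nu)\{(x,y):x<y\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j\ge1$. The main task is to show that
\begin{equation}\label{eq:lin}
\sqrt k\,\{\pbh_n(j)-\bar p(j)\}=\G_nW(j)+o_\Prob(1)
\end{equation}
for the block functional
\begin{equation}\label{eq:W}
W_i(j)=\int_0^\infty\I(N_i(\tau)=j)\di H(\tau)+p^{(T_{i,1})}(j).
\end{equation}

\emph{Step 1: reduction to Mann--Whitney statistics.}
Call $J_i$ \emph{low} if $U_s^\eps=0$ for all $s\in J_i$, and let $\delta_n$ be
the probability of this event. Put $r=\lfloor\sqrt b\rfloor$. The numbers
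$a_l=\Prob(U_r^\eps=U_{2r}^\eps=\dots=U_{lr}^\eps=0)$ satisfy
$a_{l+1}\le(1-\eps)a_l+\alpha_\eps(r)$, so
\[
\delta_n\le a_r\le(1-\eps)^r+\alpha_\eps(r)/\eps=O(b^{-\eta/2})=o(k^{-1/2}).
\]
Almost surely $X_s=F^\leftarrow(U_s)$ for all $s$, so the $X_s$ and the $U_s$
are ordered alike. Hence, unless $J_i$ is low,
$\sum_{s\in J_{i'}}\I(X_s>M_i)=N_{i'}(T_{i,1})$ for all $i'$. By
\eqref{eq:dual},
\[
V_n:=\frac1{|\Ic|^2}\sum_{i,i'\in\Ic}\I\big(N_{i'}(T_{i,1})=j\big)
=\langle\hat P_j-\hat P_{j+1},\hat P_1\rangle.
\]
The set $D\subset\Ic^2$ omits a fraction of at most $4/k$ of all pairs.
Therefore
\[
\Exp|\pbh_n(j)-V_n|\le\delta_n+4/k=o(k^{-1/2}).
\]
Unless $J_1$ is low, we also have $T_{1,1}=Z_{1:b}<\eps b$. Thus
\[
\vartheta_n:=\langle P_j-P_{j+1},P_1\rangle=\Exp[\psi_{n,j}(T_{1,1})]
\]
is within $\delta_n$ of $\Exp[\varphi_{n,j}(Z_{1:b})]$. By
Condition~\ref{cond}(iii), the left-hand side of \eqref{eq:lin} equals
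$\sqrt k(V_n-\vartheta_n)+o_\Prob(1)$.

\emph{Step 2: linearization.}
By bilinearity,
\begin{multline}\label{eq:hoef}
V_n-\vartheta_n
=\langle\mu_j-\mu_{j+1},P_1\rangle+\langle P_j-P_{j+1},\mu_1\rangle\\
+\langle\mu_j,\mu_1\rangle-\langle\mu_{j+1},\mu_1\rangle.
\end{multline}
Apply Lemma~\ref{lem:clt}(a) to $W_i=\I(T_{i,l}\in A)$. Since
$b^{-\eta}=o(1/k)$, we obtain, for large $n$ and simultaneously for all $l$ and
all intervals $A$,
\[
\Exp[\mu_l(A)^2]\le\frac5k\Big\{P_l(A)+\frac1k\Big\}.
\]
Lemma~\ref{lem:mw}, with $K=10$, shows that the last two terms of
\eqref{eq:hoef} are $O_\Prob(k^{-2/3})$. By \eqref{eq:dual}, the first two
terms add up to $k^{-1/2}\G_n\tilde W$, where
\[
\tilde W_i=\int\I(N_i(\tau)=j)\di P_1(\tau)+\psi_{n,j}(T_{i,1}).
\]
Condition~\ref{cond}(i) gives
$\Prob(T_{1,l}<\tau)\to1-\sum_{l'<l}p^{(\tau)}(l')$ for $\tau>0$. The limit is
a continuous c.d.f.\ in $\tau$, so the convergence is uniform by P\'olya's
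theorem. In particular, the c.d.f.\ of $P_1$ tends to $H$, and
$\psi_{n,j}(\tau)$ tends to $p^{(\tau)}(j)$, both uniformly. The set
$\{\tau:N_i(\tau)=j\}$ is an interval, so
$\|\tilde W_1-W_1(j)\|_\infty\to0$. Lemma~\ref{lem:clt}(a) now gives
$\G_n\tilde W-\G_nW(j)\to0$ in $L^2$, which proves \eqref{eq:lin}.

\emph{Step 3: the limit.}
For $\lambda\in\R^m$, let $W=\sum_{j=1}^m\lambda_jW(j)$. By
Lemma~\ref{lem:cov}, this block functional satisfies the assumption of
Lemma~\ref{lem:clt}(b) with
$c(\xi)=\sum_{j,j'}\lambda_j\lambda_{j'}c_{j,j'}(\xi)$. Hence
$\G_n^\mb W\wto\Nor(0,\lambda^\top\Sigma_m^\mb\lambda)$. The theorem follows
from \eqref{eq:lin} and the Cram\'er--Wold device.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pi}]
By \eqref{eq:rec}, $(\pi(j))_{j\le m}$ is a polynomial function of
$(\bar p(j))_{1\le j\le m}$, and the same function maps $\pbh_n$ to
$\hat\pi_n$. Differentiating \eqref{eq:rec} shows that its derivative is given
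by \eqref{eq:v}. The delta method completes the proof.
\end{proof}

The comparison of sliding and disjoint averages is known in general form; see
\cite{ZVB21} and \cite{DN21}. For completeness, we derive it by the averaging
device that \cite{Hoe63} used for U-statistics.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
With $W$ as in Step~3,
\[
\G_n^\slb W=\frac1b\sum_{s=1}^b\Big\{\frac1{\sqrt k}\sum_{l=1}^k
\big(W_{(l-1)b+s}-\Exp[W_1]\big)\Big\}.
\]
Each term in braces has the law of $\G_n^\djb W$. By Jensen's inequality,
$\Var(\G_n^\slb W)\le\Var(\G_n^\djb W)$. The variances converge by
Lemma~\ref{lem:clt}(b), so
$\lambda^\top\Sigma_m^\slb\lambda\le\lambda^\top\Sigma_m^\djb\lambda$. Replacing
$\lambda$ by $A_m^\top\lambda$ gives the second claim.
\end{proof}

\section{On the degenerate part of Mann--Whitney statistics}\label{sec:mw}

The next inequality is the key to Step~2. It assumes nothing about the joint
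law of the two random measures, and their means may have atoms.

\begin{lem}\label{lem:mw}
Let $\hat P,\hat Q$ be random probability measures on $\R$ with means $P,Q$,
and put $\mu=\hat P-P$ and $\nu=\hat Q-Q$. Suppose that, for some $K>0$, some
integer $k\ge1$ and all intervals $A$ (including single points),
\[
\Exp[\mu(A)^2]\le\frac Kk,\qquad
\Exp[\nu(A)^2]\le\frac Kk\Big\{Q(A)+\frac1k\Big\}.
\]
Then $\Exp|\langle\mu,\nu\rangle|\le(7K+4)\,k^{-2/3}$.
\end{lem}

\begin{proof}
Let $L=\lceil k^{2/3}\rceil\le k$. The quantiles of $P$ of orders
$1/L,\dots,(L-1)/L$ cut $\R$ into fewer than $2L$ cells: the quantiles
themselves, and open intervals of $P$-mass at most $1/L$. For a cell $A$, let
$A^-$ be the set of points to the left of $A$. The half-plane $\{x<y\}$ is the
disjoint union of the rectangles $A^-\times A$, over all cells, and of the
triangles $\{x<y\}\cap(A\times A)$, over the open cells. The
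$(\mu\otimes\nu)$-measure of such a triangle is bounded in absolute value by
\[
(\hat P+P)(A)\,(\hat Q+Q)(A)=\{\mu(A)+2P(A)\}\{\nu(A)+2Q(A)\}.
\]
Since $\mu$ and $\nu$ are centered, this has expectation at most
$\Exp[\mu(A)\nu(A)]+4Q(A)/L$. We sum over the cells and apply the
Cauchy--Schwarz inequality, first to the expectations and then to the sum:
\begin{align*}
\Exp|\langle\mu,\nu\rangle|
&\le\sum_A\big\{\|\mu(A^-)\|_2+\|\mu(A)\|_2\big\}\|\nu(A)\|_2+\frac4L\\
&\le\frac{2K}k\sum_A\Big\{Q(A)+\frac1k\Big\}^{1/2}+\frac4L
\le\frac{2K\sqrt{6L}}k+\frac4L.
\end{align*}
The claim follows from $k^{2/3}\le L\le2k^{2/3}$.
\end{proof}

\appendix

\section{Auxiliary lemmas -- Block functionals}\label{sec:aux}

\begin{lem}\label{lem:clt}
Assume Condition~\ref{cond}(ii), let $W$ be a block functional, and let
$\mb\in\{\djb,\slb\}$.
\begin{enumerate}
\item[(a)] With $C'=8C\sum_{h\ge1}h^{-\eta}$,
\[
\Var(\G_n^\mb W)\le5\Exp[W_1^2]+C'\|f_n\|_\infty^2\,b^{-\eta}.
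\]
\item[(b)] Put $\gamma_n(h)=\Cov(W_1,W_{1+h})$. Suppose that
$\gamma_n(\lfloor\xi b\rfloor)\to c(\xi)$ for all $\xi\in[0,1]$, with $c(1)=0$.
Then $\Var(\G_n^\mb W)\to\sigma_\mb^2$ and
$\G_n^\mb W\wto\Nor(0,\sigma_\mb^2)$, where
\[
\sigma_\djb^2=c(0),\qquad\sigma_\slb^2=2\int_0^1c(\xi)\di\xi.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $S=\{1\}$ for disjoint and $S=\{1,\dots,b\}$ for sliding blocks. Then
\[
\G_nW=\frac1{\sqrt k}\sum_{l=1}^k\zeta_l,\qquad
\zeta_l=\frac1{|S|}\sum_{s\in S}\big(W_{(l-1)b+s}-\Exp[W_1]\big).
\]
The sequence $(\zeta_l)_{l\in\Z}$ is stationary, and $\zeta_l$ depends only on
the $U_t^\eps$ with $(l-1)b<t<(l+1)b$. By the Cauchy--Schwarz inequality and
\eqref{eq:ibr}, its autocovariances $\rho_n(h)$ satisfy
$|\rho_n(h)|\le\Exp[W_1^2]$ and
\begin{equation}\label{eq:tail}
\sum_{|h|\ge3}|\rho_n(h)|\le8\|f_n\|_\infty^2\sum_{h\ge1}\alpha_\eps(hb)
\le C'\|f_n\|_\infty^2\,b^{-\eta}.
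\end{equation}
So, for every finite $\Lambda\subset\Z$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_{l\in\Lambda}\zeta_l\Big)
\le|\Lambda|\big\{5\Exp[W_1^2]+C'\|f_n\|_\infty^2\,b^{-\eta}\big\},
\end{equation}
which proves (a).

For (b), note that $|\gamma_n(h)|\le4\|f_n\|_\infty^2\alpha_\eps(h-b+1)$ for
$h\ge b$. For disjoint and sliding blocks, respectively,
$\sum_{h\in\Z}\rho_n(h)$ therefore equals
\begin{align*}
\sum_{h\in\Z}\gamma_n(hb)&=\gamma_n(0)+2\gamma_n(b)+O(b^{-\eta}),\\
\frac1b\sum_{h\in\Z}\gamma_n(h)
&=2\int_0^1\gamma_n(\lfloor\xi b\rfloor)\di\xi+O(b^{-1}).
\end{align*}
The limit is $\sigma_\mb^2$ in both cases, by dominated convergence in the
second. Together with \eqref{eq:tail}, this gives, for any integers
$r=r_n\to\infty$,
\begin{equation}\label{eq:lrv}
\frac1r\Var(\zeta_1+\dots+\zeta_r)
=\sum_{|h|<r}\Big(1-\frac{|h|}r\Big)\rho_n(h)\to\sigma_\mb^2.
\end{equation}
The choice $r=k$ proves the convergence of the variance.

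Now take $r=\lfloor k^{1/3}\rfloor$ and $q=\lfloor k/(r+2)\rfloor$, and set
$R_a=k^{-1/2}\sum_{l=1}^r\zeta_{(a-1)(r+2)+l}$ for $a=1,\dots,q$. These sums
omit $k-qr=o(k)$ of the $\zeta_l$, so $\G_nW-\sum_aR_a\to0$ in $L^2$ by
\eqref{eq:var}. Different $R_a$ depend on time intervals that are at least $b$
apart. Applying the complex form of \eqref{eq:ibr} $q-1$ times gives, for
$t\in\R$,
\[
\Big|\Exp\big[e^{\mathrm it\sum_aR_a}\big]
-\Exp\big[e^{\mathrm itR_1}\big]^q\Big|
\le16\,q\,\alpha_\eps(b)=O(kb^{-\eta})\to0.
\]
Finally, $\|R_1\|_\infty=O(k^{-1/6})$, and $q\Var(R_1)\to\sigma_\mb^2$ by
\eqref{eq:lrv}. A sum of $q$ independent copies of $R_1$ thus converges to
$\Nor(0,\sigma_\mb^2)$, by Lindeberg's theorem if $\sigma_\mb^2>0$ and by
Chebyshev's inequality otherwise.
\end{proof}

\begin{lem}\label{lem:cov}
Under Condition~\ref{cond}(i), and as $b\to\infty$, the block functionals
\eqref{eq:W} satisfy
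\[
\Cov\big(W_1(j),W_{1+\lfloor\xi b\rfloor}(j')\big)\to c_{j,j'}(\xi),
\qquad\xi\in[0,1],\quad j,j'\ge1.
\]
\end{lem}

\begin{proof}
Put $i=1+\lfloor\xi b\rfloor$, $E_1=(0,\frac\xi2]$, $E_2=(\frac\xi2,\frac12]$
and $E_3=(\frac12,\frac{1+\xi}2]$. Fix $\tau,\tau'>0$. Since
$u_b(\tau)=u_{2b}(2\tau)$, we have almost surely, for large $b$,
\[
N_1(\tau)=N_{2b}^{(2\tau)}(E_1\cup E_2),\qquad
N_i(\tau')=N_{2b}^{(2\tau')}(E_2\cup E_3).
\]
By Condition~\ref{cond}(i), the contributions of $E_1,E_2,E_3$ converge jointly
to independent limits. For $\tau\le\tau'$, their laws are $p^{(\xi\tau)}$,
$p_2^{((1-\xi)\tau',(1-\xi)\tau)}$ (with level $\tau'$ listed first) and
$p^{(\xi\tau')}$. Adding them up gives \eqref{eq:law1}. The case $\tau>\tau'$
is symmetric, so in all cases
\[
\big(N_1(\tau),N_i(\tau')\big)\wto
\big(X_{1,\xi}^{(\tau)},Y_{1,\xi}^{(\tau')}\big),
\]
and the same holds with the blocks $J_1$ and $J_i$ interchanged.

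Next, $\{T_{i,1}\ge x\}=\{N_i(x)=0\}$. Setting the second count in
\eqref{eq:law1} to zero gives \eqref{eq:law3}, and setting both to zero gives
\eqref{eq:law2}. Hence $(N_1(\tau),T_{i,1})$ and $(N_i(\tau),T_{1,1})$ both
converge weakly to $(X_{3,\xi}^{(\tau)},Y_{3,\xi})$, and $(T_{1,1},T_{i,1})$
converges weakly to $(X_{2,\xi},Y_{2,\xi})$.

By \eqref{eq:W} and Fubini's theorem, $\Cov(W_1(j),W_i(j'))$ is the expression
\eqref{eq:c} with these four pairs in place of their limits. The functions
$x\mapsto p^{(x)}(j)$ are bounded and continuous, so each covariance in that
expression converges. Dominated convergence takes care of the integrals.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berghaus and B\"ucher(2018)]{BB18}
Berghaus, B. and A.~B\"ucher (2018).
Weak convergence of a pseudo maximum likelihood estimator for the extremal
index. \emph{Ann. Statist.}~46, 2307--2335.

\bibitem[B\"ucher and Jennessen(2022)]{BJ}
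B\"ucher, A. and T.~Jennessen (2022).
Statistical analysis for stationary time series at extreme levels: new
estimators for the limiting cluster size distribution.
\emph{Stochastic Process. Appl.}~149, 75--106. arXiv:2011.04733.

\bibitem[B\"ucher and Segers(2018)]{BS18}
B\"ucher, A. and J.~Segers (2018).
Inference for heavy tailed stationary time series based on sliding blocks.
\emph{Electron. J. Stat.}~12, 1098--1125.

\bibitem[B\"ucher and Staud(2023)]{BS23}
B\"ucher, A. and T.~Staud (2023).
Limit theorems for non-degenerate U-statistics of block maxima for time series.
arXiv:2308.13761.

\bibitem[Dedecker and Sauli\`ere(2016)]{DS16}
Dedecker, J. and G.~Sauli\`ere (2016).
The Mann--Whitney U-statistic for $\alpha$-dependent sequences.
arXiv:1611.06828.

\bibitem[Dehling and Wendler(2010)]{DW10}
Dehling, H. and M.~Wendler (2010).
Central limit theorem and the bootstrap for U-statistics of strongly mixing
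data. \emph{J. Multivariate Anal.}~101, 126--137.

\bibitem[Drees and Neblung(2021)]{DN21}
Drees, H. and S.~Neblung (2021).
Asymptotics for sliding blocks estimators of rare events.
\emph{Bernoulli}~27, 1239--1269.

\bibitem[Hoeffding(1948)]{Hoe48}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}~19, 293--325.

\bibitem[Hoeffding(1963)]{Hoe63}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}~58, 13--30.

\bibitem[Hsing(1991)]{Hsi91}
Hsing, T. (1991).
Estimating the parameters of rare events.
\emph{Stochastic Process. Appl.}~37, 117--139.

\bibitem[Hsing et~al.(1988)]{HHL88}
Hsing, T., J.~H\"usler, and M.~R. Leadbetter (1988).
On the exceedance point process for a stationary sequence.
\emph{Probab. Theory Related Fields}~78, 97--112.

\bibitem[Ibragimov(1962)]{Ibr62}
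Ibragimov, I.~A. (1962).
Some limit theorems for stationary processes.
\emph{Theory Probab. Appl.}~7, 349--382.

\bibitem[Perfekt(1994)]{Per94}
Perfekt, R. (1994).
Extremal behaviour of stationary Markov chains with applications.
\emph{Ann. Appl. Probab.}~4, 529--548.

\bibitem[Robert(2009)]{Rob09}
Robert, C.~Y. (2009).
Inference for the limiting cluster size distribution of extreme values.
\emph{Ann. Statist.}~37, 271--310.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.~W. and J.~A. Wellner (1996).
\emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Zou et~al.(2021)]{ZVB21}
Zou, N., S.~Volgushev, and A.~B\"ucher (2021).
Multiple block sizes and overlapping blocks for multivariate time series
extremes. \emph{Ann. Statist.}~49, 295--320.

\end{thebibliography}

\end{document}
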